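\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dG}{d_{\mathrm G}}
\newcommand{\dP}{d_{\mathrm P}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{Sharper Sample Compression Scheme Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

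\begin{abstract}
Let $f(d)$ be a compression size that suffices for all binary classes of VC dimension $d$. With no assumption on the form of the binary schemes, we prove two reductions. (1) Every multiclass class with label set $\cY$ and graph dimension $\dG$ has a compression scheme of size $O(f(\dG)\log\log|\cY|)$. (2) Every $[0,1]$-valued class of pseudo-dimension $\dP$ has an $\epsilon$-approximate scheme of size $O(f(\dP)\log^*(1/\epsilon))$. The previous overheads, due to Attias, Hanneke and Ramaswami, were $\log|\cY|$ and $\log(1/\epsilon)$. We also prove, unconditionally, that every class of VC dimension $d$ has an adversarially robust compression scheme of size $O(d^4\log^3 d)$ for arbitrary, possibly infinite, perturbation sets. Earlier bounds were exponential in $d$ or grew with the size of the perturbation sets.
\end{abstract}

\section{Introduction}

A sample compression scheme explains a labeled sample by a few of its own examples. From these examples and a few bits, one must rebuild a predictor that fits the whole sample \cite{LW86}. The sample compression conjecture asserts that size $O(d)$ suffices for every binary class of VC dimension $d$ \cite{FW95}. Moran and Yehudayoff \cite{MY16} proved the bound $2^{O(d)}$, and Cai et al.\ \cite{Cai26} recently reduced it to $O(d^2\log^2d)$. Subsequent preprints, surveyed in \cite{ZRL26}, give $O(d^2)$. The linear bound is open.

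Attias, Hanneke and Ramaswami \cite{AHR25} asked what progress on binary classes implies for other learning problems. They converted an arbitrary binary scheme into a multiclass scheme at the price of a factor $\log|\cY|$. The corresponding factor is $\log(1/\epsilon)$ for regression, and $\log M$ for robust classification with at most $M$ perturbations per point. They removed the first two factors when the binary scheme is proper, stable or a majority vote, and the third when it is stable.

Two of these extra assumptions are now known to be costly. Proper schemes can require exponential size \cite{HS26p}, and the linear conjecture is false for stable schemes \cite{HS26s}. The scheme of \cite{Cai26} is a weighted majority vote, so it does yield near-quadratic bounds for multiclass classification and regression. A smaller binary scheme need not have that form, however, and the general reduction can lose the entire gain. With $2^{\dG}$ labels, it turns even a linear binary bound into a quadratic one.

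This paper lowers the overhead of the general reductions, and gives a polynomial bound for robust compression that does not depend on the perturbation sets.

\subsection{Our Results}

\paragraph{Multiclass classification (Section~\ref{sec:multi})}
\begin{itemize}
\item Arbitrary binary schemes give multiclass schemes of size $O(f(\dG)\log\log|\cY|)$ (Theorem~\ref{thm:multi}). The same holds in the agnostic setting (Corollary~\ref{cor:agn}). The binary conjecture would thus give size $O(\dG\log\dG)$ for up to $2^{\mathrm{poly}(\dG)}$ labels, and size $o(\dG^2)$ whenever $\log\log|\cY|=o(\dG)$.
\item For any label set, a scheme that narrows each label down to $L$ possibilities can be made exact at an extra cost of $O(f(\dG)\log\log L)$ (Corollary~\ref{cor:list}).
\end{itemize}

\paragraph{Regression (Section~\ref{sec:reg})}
\begin{itemize}
\item Arbitrary binary schemes give $\epsilon$-approximate realizable schemes of size $O(f(\dP)\log^*(1/\epsilon))$, where $\log^*$ is the iterated logarithm (Theorem~\ref{thm:reg}).
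\item A size bound that is independent of $\epsilon$ also holds for exact compression (Proposition~\ref{prop:exact}). This answers one part of an open problem in \cite{AHR25}.
\end{itemize}

\paragraph{Adversarially robust learning (Section~\ref{sec:robust})}
\begin{itemize}
\item Every class of VC dimension $d$ has a robust scheme of size $O(d^4\log^3d)$, for every perturbation function (Theorem~\ref{thm:robust}). The same holds for multiclass and real-valued classes, with $\dG$ or $\dP$ in place of $d$. To our knowledge, the best earlier bound independent of $M$ was $2^{O(d)}$ \cite{MHS19}.
\end{itemize}

We do not reach the constant overhead asked for in \cite{AHR25}. Our first two theorems improve the reductions, but with today's quadratic $f$ they do not improve the exponent in the unconditional bounds of \cite{Cai26}. For robust compression with small $M$, the bound $O(f(d)\log M)$ remains better than ours.

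\subsection{Other Related Work}

David, Moran and Yehudayoff \cite{DMY16} gave multiclass schemes of size $2^{O(\dG)}$. Graph dimension cannot be replaced by Natarajan dimension in Theorem~\ref{thm:multi}: Pabbaraju \cite{Pab26} constructs classes of Natarajan dimension one that need size $\Omega(\sqrt{\log|\cY|})$. For regression in terms of fat-shattering dimension, which we do not treat, see \cite{HKS19,ZYW26}. Robust \emph{learning} with sample complexity linear in $d$ was obtained in \cite{Mon26,HS26r}.

Our reductions start from the binary encodings of \cite{AHR25}. Lists of labels appear as an intermediate step in \cite{BCDMY22}, and our pruning step is a list version of the halving algorithm \cite{Lit88}. Doubly logarithmic bounds obtained by repeatedly shrinking a parameter by a power occur in \cite{MSWY15,ZRL26}, where the parameter is the size of a binary class or of its domain. Our contribution is to alternate pruning with new calls to the binary scheme, so that the expensive side information is never sent.

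Our robust scheme builds on Cai et al.\ \cite{Cai26}. They introduced the partition into cells with first representatives, a game that rewards early concepts, the entropy potential, and the final multiplicative weights step. Their compressor sends the points that define the cells, which ours cannot do. The new ingredient is a game whose solution the reconstructor can approximate from a few examples.

\section{Preliminaries}

We use the model of \cite{AHR25}. A \emph{sample} is a finite sequence $S$ of examples in $\cX\times\cY$. It is \emph{realizable} by $\cC\subseteq\cY^\cX$ if some $c\in\cC$ agrees with all its examples. A \emph{message for $S$} is a pair $(T,\sigma)$, where $T$ is a sequence of examples from $S$, with repetitions allowed, and $\sigma$ is a bit string. Its \emph{size} is $|T|+|\sigma|$.

\begin{definition}[Sample Compression Schemes]
A scheme of size $k$ for $\cC$ is a pair $(\kappa,\rho)$. The compressor $\kappa$ maps each sample $S$ to a message for $S$ of size at most $k$. The reconstructor $\rho$ maps messages to functions $\cX\to\cY$. With $g=\rho(\kappa(S))$, the scheme is
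\begin{itemize}
\item \emph{exact} if $g$ agrees with $S$ whenever $S$ is realizable;
\item \emph{$\epsilon$-approximate}, for $\cY=[0,1]$, if $|g(x)-y|\le\epsilon$ for all $(x,y)\in S$ whenever $S$ is realizable;
\item \emph{agnostic} if, for every $S$, no concept in $\cC$ makes fewer mistakes on $S$ than $g$.
\end{itemize}
\end{definition}

Schemes are exact unless stated otherwise.

\begin{definition}[VC Dimension]
The VC dimension of $\cB\subseteq\{0,1\}^\cZ$ is the largest size of a finite subset of $\cZ$ on which $\cB$ realizes every labeling.
\end{definition}

Throughout, $f(d)\ge1$ is an integer such that every binary class of VC dimension $d$ has a scheme of size $f(d)$. We write $\log$ for the base-two logarithm, and $\log^*L$ for the number of applications of $\log$ that bring $L$ down to at most $1$. Logarithmic factors inside $O(\cdot)$ are taken to be at least $1$.

\section{Compression for Multiclass Classification}\label{sec:multi}

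\begin{definition}[Graph Dimension]
The graph class of $\cC\subseteq\cY^\cX$ is $\cC_\cY=\{(x,y)\mapsto\one[c(x)=y]:c\in\cC\}$. The graph dimension $\dG$ of $\cC$ is the VC dimension of $\cC_\cY$.
\end{definition}

\begin{theorem}[Multiclass to Binary, Doubly Logarithmic Overhead]\label{thm:multi}
Let $\cY$ be finite. If $\cC_\cY$ has a compression scheme of size $k\ge1$, then $\cC$ has a compression scheme of size
\[
9k\,\big\lceil\log\log\max\{|\cY|,4\}\big\rceil .
\]
In particular, size $O(f(\dG)\log\log|\cY|)$ suffices.
\end{theorem}

A binary scheme for $\cC_\cY$ may retain a negative example $(x,y')$, and naming the wrong label $y'$ costs $\log|\cY|$ bits. We omit these bits and let the reconstructor try every possibility. A few more examples turn the resulting candidate predictors into a short list of labels at each point. We then call the binary scheme again, using only the labels on the lists. We state this step in a form that also covers regression.

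An \emph{$L$-list} is a map $\Gamma$ from $\cX$ to subsets of $\cY$ of size at most $L$. It \emph{covers} $S$ if $y\in\Gamma(x)$ for every $(x,y)\in S$.

\begin{definition}[Resolving Labels by Questions]
Let $\cB\subseteq\{0,1\}^\cZ$, and fix a map $c\mapsto b_c$ from $\cC$ to $\cB$. We say that $\cB$ \emph{resolves $L$ labels with $q$ questions} if, for every $x\in\cX$ and $Y\subseteq\cY$ with $1\le|Y|\le L$, there is a binary decision tree $D_{x,Y}$ of depth at most $q$ such that:
\begin{itemize}
\item its internal nodes are labeled by points of $\cZ$, and its leaves are in bijection with $Y$;
\item for every $c\in\cC$ with $c(x)\in Y$, answering each question $z$ by $b_c(z)$ leads to the leaf $c(x)$.
\end{itemize}
\end{definition}

\begin{lemma}[Shrinking a List]\label{lem:shrink}
Suppose $\cB$ has a compression scheme of size $k\ge1$ and resolves $L$ labels with $q\ge1$ questions. There is a rule that turns an $L$-list $\Gamma$ and a message into a $\lfloor\sqrt q\rfloor$-list $\Gamma'$, with the following property. If $S$ is realizable by $\cC$ and covered by $\Gamma$, then some message for $S$ of size at most $9k$ makes $\Gamma'$ cover $S$. A header of fixed length determines the numbers of examples and bits in this message.
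\end{lemma}

\begin{proof}
Let $(\kappa_b,\rho_b)$ be the binary scheme, fix the trees, and put $L'=\lfloor\sqrt q\rfloor$. For $(x,y)\in S$, let $\pi(x,y)$ be the sequence of question--answer pairs on the path to the leaf $y$ in $D_{x,\Gamma(x)}$. It has length at most $q$ and depends only on $x$, $y$ and $\Gamma$. Concatenate these sequences into a binary sample $S_b$. If $c$ realizes $S$, then $b_c$ realizes $S_b$.

\textbf{Compression:} Write $\kappa_b(S_b)=((a_1,\dots,a_m),\sigma)$, so that $m+|\sigma|\le k$. For each $i$, choose $s_i\in S$ such that $a_i$ occurs in $\pi(s_i)$.

Every tuple $a'=(a'_1,\dots,a'_m)$ with $a'_i\in\pi(s_i)$ defines a \emph{candidate} predictor $g_{a'}$. Its value at $x$ is the leaf of $D_{x,\Gamma(x)}$ reached when questions are answered by $\rho_b(a',\sigma)$. If $\Gamma(x)$ is empty, its value is a fixed default label. We count candidates with multiplicity, so there are at most $q^k$ of them. The candidate given by $(a_1,\dots,a_m)$ answers every question in $S_b$ correctly, and therefore agrees with $S$.

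Start with the collection $V$ of all candidates, and define
\[
\Gamma_V(x)=\Big\{y\in\cY:\ |\{g\in V:g(x)=y\}|>\frac{|V|}{L'+1}\Big\}.
\]
This is an $L'$-list. While some $(x,y)\in S$ has $y\notin\Gamma_V(x)$, record that example and delete from $V$ all candidates that disagree with it. Each step divides $|V|$ by at least $L'+1$, and a candidate that agrees with $S$ is never deleted. The number $t$ of steps thus satisfies $(L'+1)^t\le q^k$. Since $(L'+1)^2>q$, we get $t\le2k$.

Send $s_1,\dots,s_m$ and the $t$ recorded examples. The bit string consists of a header containing $m$, $|\sigma|$ and $t$, followed by $\sigma$. The header takes $3\lceil\log(2k+1)\rceil\le6k$ bits, so the total size is at most $9k$.

\textbf{Reconstruction:} Form the candidates from $\Gamma$, $s_1,\dots,s_m$ and $\sigma$. Keep those that agree with the recorded examples. This recovers the final $V$, and $\Gamma'=\Gamma_V$ covers $S$ by the stopping rule.
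\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The class $\cC_\cY$ resolves $L\ge2$ labels with $L-1$ questions: ask in turn whether $c(x)=y$, for all but one of the labels $y\in Y$, and stop at a positive answer. Lemma~\ref{lem:shrink} therefore replaces a covering $L$-list by a covering $\lfloor\sqrt{L-1}\rfloor$-list.

Start from $\Gamma(x)=\cY$ and repeat. A bound $L\le2^{2^r}$ becomes $L\le2^{2^{r-1}}$, and a bound $2\le L\le4$ becomes $L=1$. After at most $\lceil\log\log\max\{|\cY|,4\}\rceil$ rounds, we have a covering $1$-list.

The compressor concatenates the messages of all rounds. The reconstructor separates them using the headers and computes the lists in order. It predicts the single label on the last list, or a default label where that list is empty.
\end{proof}

\subsection{Infinite Label Sets}

The proof used finiteness of $\cY$ only to obtain the first list. An \emph{$L$-list compression scheme} is a scheme whose reconstructor returns an $L$-list that covers the given realizable sample.

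\begin{corollary}[From List Compression to Exact Compression]\label{cor:list}
Let $\cY$ be arbitrary. If $\cC$ has an $L$-list compression scheme of size $k_0$, then it has an exact scheme of size $O(k_0+f(\dG)\log\log L)$.
\end{corollary}

\begin{proof}
Send the message of the list scheme, with a header giving its numbers of examples and bits. Start the rounds above from the resulting list.
\end{proof}

\begin{openproblem}
Is there always a list compression scheme of size $O(f(\dG))$ with lists of size $2^{\mathrm{poly}(\dG)}$? This would give exact schemes of size $O(f(\dG)\log\dG)$ for every label set.
\end{openproblem}

\subsection{Agnostic Multiclass Compression}

\begin{corollary}[Agnostic Multiclass to Binary]\label{cor:agn}
The bounds of Theorem~\ref{thm:multi} also hold for agnostic compression.
\end{corollary}

\begin{proof}
As in \cite{DMY16}, compress a longest realizable subsequence of $S$. The reconstruction is correct on at least as many examples as any concept in $\cC$.
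\end{proof}

\section{Compression for Regression}\label{sec:reg}

Ordered labels can be found by binary search. This makes each application of Lemma~\ref{lem:shrink} much more effective.

\begin{definition}[Pseudo-Dimension]
The threshold class of $\cC\subseteq[0,1]^\cX$ is $\cC_\le=\{(x,t)\mapsto\one[c(x)\le t]:c\in\cC\}$, on the domain $\cX\times[0,1]$. The pseudo-dimension $\dP$ of $\cC$ is the VC dimension of $\cC_\le$.
\end{definition}

\begin{theorem}[Regression to Binary, Iterated-Logarithm Overhead]\label{thm:reg}
Let $0<\epsilon<1$. If $\cC_\le$ has a compression scheme of size $k\ge1$, then $\cC$ has an $\epsilon$-approximate scheme of size
\[
9k\log^*\big(\lceil1/\epsilon\rceil+1\big).
\]
In particular, size $O(f(\dP)\log^*(1/\epsilon))$ suffices.
\end{theorem}

\begin{proof}
Write $\bar y=\lceil y/\epsilon\rceil\in\{0,\dots,\lceil1/\epsilon\rceil\}$, and let $\bar\cC$ be the class obtained by rounding all values in this way. Map each member of $\bar\cC$ to the threshold function of one of its preimages in $\cC$.

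For an integer $0\le j<\lceil1/\epsilon\rceil$, we have $\bar y\le j$ exactly when $y\le j\epsilon$. Binary search with the questions $(x,j\epsilon)$ shows that $\cC_\le$ resolves $L$ labels of $\bar\cC$ with $\lceil\log L\rceil$ questions. For $L\ge2$, Lemma~\ref{lem:shrink} thus reduces the list size from $L$ to
\[
\Big\lfloor\sqrt{\lceil\log L\rceil}\Big\rfloor\le\log L .
\]
The inequality is immediate for $L=2,3$, and follows from $\sqrt{u+1}\le u$ for $u=\log L\ge2$. Iterating as in Theorem~\ref{thm:multi} gives an exact scheme for $\bar\cC$ of the stated size.

\textbf{Compression:} Round the labels of $S$ and apply this scheme. Replace each retained example by an example of $S$ that rounds to it.

\textbf{Reconstruction:} Round the retained labels, reconstruct a predictor $\bar g$, and output $\min\{1,\epsilon\bar g(x)\}$. For $(x,y)\in S$ this lies in $[y,y+\epsilon]$.
\end{proof}

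For the loss $|g(x)-y|^p$ with $1\le p<\infty$, apply the theorem with $\epsilon^{1/p}$ in place of $\epsilon$.

\subsection{Exact Compression for Regression}

The next observation is a compactness argument in the style of \cite{BL98}.

\begin{proposition}[From Approximate to Exact Compression]\label{prop:exact}
If $\cC\subseteq[0,1]^\cX$ has an $\epsilon$-approximate scheme of size $k$ for every $\epsilon>0$, then it has an exact scheme of size $k$.
\end{proposition}

\begin{proof}
Let $(\kappa_n,\rho_n)$ have accuracy $1/n$, and let $\rho$ be the pointwise limit of $\rho_n$ along a nonprincipal ultrafilter on $\mathbb N$. A realizable $S$ has finitely many messages of size at most $k$. One of them therefore equals $\kappa_n(S)$ for a set of indices $n$ in the ultrafilter. Its reconstruction under $\rho$ agrees with $S$.
\end{proof}

If the binary schemes of size $f$ are proper, stable or majority votes, then \cite{AHR25} gives approximate schemes of size $O(f(\dP))$, independently of $\epsilon$. That paper asks whether exact schemes of this size exist under the same assumptions. By Proposition~\ref{prop:exact}, they do.

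\section{Compression for Adversarially Robust Learning}\label{sec:robust}

A \emph{perturbation function} assigns to each $x\in\cX$ a set $\cU(x)\subseteq\cX$ containing $x$.

\begin{definition}[Robust Compression]
A function $g$ \emph{robustly agrees} with $S$ if $g(z)=y$ for all $(x,y)\in S$ and $z\in\cU(x)$. A scheme for $\cC$ is \emph{robust} if $\rho(\kappa(S))$ robustly agrees with $S$ whenever some concept in $\cC$ does.
\end{definition}

The compressor may retain an example, but it cannot afford to name one of its perturbations.

\begin{theorem}[Robust Compression of Polynomial Size]\label{thm:robust}
Let $d\ge1$. Let $\cC$ be a binary class of VC dimension at most $d$, a multiclass class of graph dimension at most $d$, or a $[0,1]$-valued class of pseudo-dimension at most $d$. For every perturbation function, $\cC$ has a robust compression scheme of size $O(d^4\log^3d)$. The implied constant is absolute.
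\end{theorem}

\noindent\textbf{Proof sketch.}
The full proof is in Appendix~\ref{app}. Following \cite{Cai26}, a finite set $W$ of points divides the class into cells. We refine the cells until some mixture of their first concepts has error at most $1/4$ at every perturbation of every example. Each unsuccessful refinement increases an entropy potential by a constant, so $O(d\log d)$ rounds suffice.

The natural refining points come from an equilibrium of a game on all perturbations of $S$. We send only the examples that these points come from. The reconstructor solves the same game on all perturbations of those examples, and refines using \emph{its own} equilibrium. The game is designed so that the two equilibria must be close, both in the masses of the cells and in where the mass lies within each cell. The reconstructor's points then make the required progress, although they may differ from the compressor's.

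As in Corollary~\ref{cor:agn}, the same bound holds in the agnostic setting for the robust zero-one loss.

\begin{openproblem}
Does size $O(d^2\,\mathrm{polylog}\,d)$ suffice in Theorem~\ref{thm:robust}?
\end{openproblem}

\begin{thebibliography}{99}\small
\bibitem{AHR25} I. Attias, S. Hanneke, A. Ramaswami. Sample compression scheme reductions. \emph{ALT}, 2025. arXiv:2410.13012.
\bibitem{BL98} S. Ben-David, A. Litman. Combinatorial variability of Vapnik--Chervonenkis classes with applications to sample compression schemes. \emph{Discrete Appl. Math.}, 1998.
\bibitem{BCDMY22} N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022.
\bibitem{Cai26} Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
\bibitem{DMY16} O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. \emph{NeurIPS}, 2016.
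\bibitem{FW95} S. Floyd, M. K. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 1995.
\bibitem{HKS19} S. Hanneke, A. Kontorovich, M. Sadigurschi. Sample compression for real-valued learners. \emph{ALT}, 2019.
\bibitem{HS26r} S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
\bibitem{HS26p} S. Hanneke, A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200.
\bibitem{HS26s} S. Hanneke, A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478.
\bibitem{Leh51} E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.}, 1951.
\bibitem{LLS01} Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
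\bibitem{LW86} N. Littlestone, M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{Mon26} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
\bibitem{MHS19} O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.
\bibitem{MSWY15} S. Moran, A. Shpilka, A. Wigderson, A. Yehudayoff. Compressing and teaching for low VC-dimension. \emph{FOCS}, 2015.
\bibitem{MY16} S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 2016.
\bibitem{Pab26} C. Pabbaraju. Optimal unambiguous DNFs and Alon--Saks--Seymour. arXiv:2608.02533.
\bibitem{ZYW26} G. Zhang, Z. Yang, X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696.
\bibitem{ZRL26} J. Zhou, H. Rong, C. Lin. Length-sensitive sample compression for finite VC classes. arXiv:2612.25653.
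\end{thebibliography}

\appendix
\section{Robust Compression of Polynomial Size: Proof of Theorem~\ref{thm:robust}}\label{app}

We prove a statement in which each example stands for a set of binary constraints. Let $\cB\subseteq\{0,1\}^\cZ$ be nonempty, with VC dimension at most $d$. Let $\cE$ be any set of examples, and assign to each $s\in\cE$ a set $P(s)\subseteq\cZ\times\{0,1\}$. For a finite sequence $S$ over $\cE$, put $P(S)=\bigcup_{s\in S}P(s)$.

\begin{theorem}[Compressing Sets of Constraints]\label{thm:sets}
There is a map $\rho$ from messages to $\{0,1\}^\cZ$ with the following property. Whenever a member of $\cB$ agrees with $P(S)$, some message for $S$ of size $O(d^4\log^3d)$ has a reconstruction that agrees with $P(S)$.
\end{theorem}

We assume that $\cZ$ is finite, and remove this assumption at the end.

\subsection{Notation and Parameters}

For a constraint $a=(z,y)$, let $e_a(c)=\one[c(z)\ne y]$. For distributions $p$ on constraints and $\mu$ on $\cB$, the corresponding averages are written $e_p(c)$, $e_a(\mu)$ and $e_p(\mu)$. For a nonempty \emph{set} $A$ of constraints, let $e_A(\mu)=\max_{a\in A}e_a(\mu)$.

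The functions $a\mapsto e_a(c)$ form a class of VC dimension at most $d$, so the standard approximation theorem applies.

\begin{fact}[\cite{LLS01}]\label{fact:approx}
There is an absolute constant $K_0$ such that the following holds. For every distribution $p$ on constraints and $0<\delta<1$, there is a distribution $\hat p$, supported on at most $K_0d/\delta^2$ points of the support of $p$, with $|e_p(c)-e_{\hat p}(c)|\le\delta$ for all $c\in\cB$.
\end{fact}

Set $\gamma=2^{-11}$, $\eta=\gamma^2/4$, and
\[
h=\lceil K_1d\ln(2d)\rceil,\qquad \lambda=8(h+1),\qquad n=\lceil K_0d(\lambda/\eta)^2\rceil,\qquad R=6h+1 .
\]
Since $Rn=O(dh^3)$, a sufficiently large absolute constant $K_1$ ensures $d\ln(Rn+1)\le h$.

Fix a linear order on $\cB$. For $W\subseteq\cZ$, a \emph{$W$-cell} is an equivalence class of concepts under agreement on $W$. Its \emph{representative} is its first concept. By the Sauer--Shelah lemma there are at most $(|W|+1)^d$ cells, which is at most $e^h$ when $|W|\le Rn$.

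Let $H_W(\mu)$ be the entropy of the cell masses of $\mu$, and let $\KL_W$ denote relative entropy between cell masses. Both are measured in nats.

\subsection{The Game}

Fix $W$, and write $C_c$ for the cell containing $c$. Assign to the concepts consecutive unit intervals $I_c$ of the real line, in the fixed order.

Suppose $\nu$ gives positive mass to every cell. A \emph{$\nu$-position in $C$} is obtained by drawing $c\sim\nu(\cdot\mid C)$ and then a uniform point of $I_c$. Let $F_{\nu,C}(t)$ be the probability that this position exceeds $t$. Define the reward
\[
r_\nu(c)=\int_{I_c}F_{\nu,C_c}(t)^2\,dt\in[0,1].
\]
At a $\nu$-position in $C$, the value of $F_{\nu,C}$ is uniform on $[0,1]$. Hence $\E_\nu r_\nu=1/3$.

\begin{lemma}[Existence of an Equilibrium]\label{lem:eq}
For every $W$ and every nonempty set $A$ of constraints, there are distributions $\nu$ on $\cB$ and $q$ on $A$ such that $\nu$ gives positive mass to every cell and the following holds. With
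\[
V_A=H_W(\nu)-\lambda e_A(\nu)+\gamma/3,
\]
the slack
\[
s_\nu(c)=V_A+\ln\nu(C_c)+\lambda e_q(c)-\gamma r_\nu(c)
\]
is nonnegative for all $c\in\cB$.
\end{lemma}

\begin{proof}
Take as variables a distribution $q$ on $A$ and a distribution $\nu_C$ on each cell $C$. The reward depends only on the conditional distributions $\nu_C$, and does so continuously. Put
\[
u(c)=\gamma r_\nu(c)-\lambda e_q(c),\qquad v=\ln\sum_C\exp\big(\max_Cu\big),\qquad \nu=\sum_C\exp\big(\max_Cu-v\big)\,\nu_C .
\]
These are continuous in the variables.

Map the variables to the set of all $(q',(\nu'_C)_C)$ in which $q'$ is supported on maximizers of $a\mapsto e_a(\nu)$ over $A$, and each $\nu'_C$ is supported on maximizers of $u$ over $C$. This correspondence has a closed graph and nonempty compact convex values. By Kakutani's theorem it has a fixed point.

At the fixed point, $e_q(\nu)=e_A(\nu)$. Also $u(c)\le v+\ln\nu(C_c)$ for all $c$, with equality on the support of $\nu$. Averaging the equality over $\nu$ gives $v=V_A$.
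\end{proof}

We call $(\nu,q)$ an \emph{equilibrium for $(W,A)$}, and fix one for every pair $(W,A)$. Averaging the slack over any distribution $\xi$ on $\cB$ gives
\begin{equation}\label{eq:avg}
0\le\E_\xi s_\nu=V_A-H_W(\xi)-\KL_W(\xi\|\nu)+\lambda e_q(\xi)-\gamma\E_\xi r_\nu .
\end{equation}

The square in the reward is what forces two equilibria to be close within cells. The identity used for this below is the one behind Lehmann's two-sample test \cite{Leh51}.

\begin{lemma}[Closeness of Equilibria]\label{lem:close}
Let $\emptyset\ne A\subseteq P$. Let $(\mu,p)$ and $(\nu,q)$ be equilibria for $(W,P)$ and $(W,A)$, respectively. Suppose some distribution $\hat p$ on $A$ satisfies $|e_p(c)-e_{\hat p}(c)|\le\eta/\lambda$ for all $c$. For a cell $C$, let
\[
D_C=\E\big(F_{\mu,C}(t)-F_{\nu,C}(t)\big)^2,
\]
where $t$ is a $\mu$-position in $C$. Then
\[
\E_\mu s_\nu+\gamma\sum_C\mu(C)D_C\le\eta+\gamma^2/4 .
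\]
\end{lemma}

\begin{proof}
Let $\tau=\sum_C|\mu(C)-\nu(C)|$. Apply \eqref{eq:avg} to each equilibrium, averaging over the other, and add:
\begin{align*}
\E_\mu s_\nu+\E_\nu s_\mu={}&\lambda\big(e_q(\mu)-e_P(\mu)\big)+\lambda\big(e_p(\nu)-e_A(\nu)\big)\\
&-\KL_W(\mu\|\nu)-\KL_W(\nu\|\mu)-\gamma\big(\E_\mu r_\nu+\E_\nu r_\mu-2/3\big).
\end{align*}
The first term on the right is nonpositive because $A\subseteq P$. The second is at most $\eta$ because $e_{\hat p}(\nu)\le e_A(\nu)$. By Pinsker's inequality, the two relative entropies sum to at least $\tau^2$. Since $s_\mu\ge0$,
\begin{equation}\label{eq:sum}
\E_\mu s_\nu+\gamma\big(\E_\mu r_\nu+\E_\nu r_\mu-2/3\big)\le\eta-\tau^2 .
\end{equation}

Fix $C$, and write $F=F_{\mu,C}$ and $G=F_{\nu,C}$. Both are continuous and piecewise linear, and decrease from $1$ to $0$. Put
\[
\alpha_C=\E_\nu[r_\mu\mid C]=-\int F^2\,dG,\qquad \beta_C=\E_\mu[r_\nu\mid C]=-\int G^2\,dF .
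\]
Integration by parts gives $-\int2FG\,dF=1-\alpha_C$. Therefore
\[
D_C=\tfrac13-(1-\alpha_C)+\beta_C=\alpha_C+\beta_C-\tfrac23 .
\]
Summing over cells,
\begin{align*}
\E_\mu r_\nu+\E_\nu r_\mu-\tfrac23
&=\sum_C\mu(C)D_C+\sum_C\big(\nu(C)-\mu(C)\big)\big(\alpha_C-\tfrac13\big)\\
&\ge\sum_C\mu(C)D_C-\tau .
\end{align*}
Substitute this in \eqref{eq:sum} and use $\gamma\tau-\tau^2\le\gamma^2/4$.
\end{proof}

\subsection{One Round of Refinement}

Define $\mathrm{Ref}(W,A)$ as follows. Take the equilibrium $(\nu,q)$ for $(W,A)$, and a fixed approximation $\hat q$ from Fact~\ref{fact:approx} with $\delta=\eta/\lambda$. Add to $W$ the points of $\cZ$ that occur in the support of $\hat q$. This adds at most $n$ points, and the result depends only on $W$ and $A$.

For the analysis, fix a nonempty set $P$ of constraints that some concept satisfies, and define
\[
\Phi(W)=\max_\xi\big[H_W(\xi)-\lambda e_P(\xi)\big].
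\]
The point mass on that concept shows that $\Phi(W)\ge0$. If $|W|\le Rn$, then $\Phi(W)\le h$. Call $W$ \emph{good} if some distribution $\xi$ on the representatives of the $W$-cells has $e_P(\xi)\le1/4$.

\begin{lemma}[Progress]\label{lem:progress}
If $|W|\le Rn$, there is a nonempty $A_0\subseteq P$ of size at most $n$ with the following property. For every $A$ with $A_0\subseteq A\subseteq P$, the set $W'=\mathrm{Ref}(W,A)$ is good or satisfies $\Phi(W')\ge\Phi(W)+1/6$.
\end{lemma}

\begin{proof}
Let $(\mu,p)$ be the equilibrium for $(W,P)$. Let $A_0$ be the support of an approximation to $p$ from Fact~\ref{fact:approx}, with $\delta=\eta/\lambda$. Inequality \eqref{eq:avg} for this equilibrium gives $H_W(\xi)-\lambda e_P(\xi)\le V_P$ for every $\xi$. Hence
\begin{equation}\label{eq:near}
H_W(\mu)-\lambda e_P(\mu)\ge\Phi(W)-\gamma/3 .
\end{equation}
In particular, $e_P(\mu)\le(h+1)/\lambda=1/8$.

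Fix $A$, and let $(\nu,q)$ be the equilibrium for $(W,A)$. Write $c^\circ$ for the representative of the $W'$-cell of $c$. The concepts $c$ and $c^\circ$ have the same error under $\hat q$, so $|e_q(c)-e_q(c^\circ)|\le2\eta/\lambda$. They also lie in the same $W$-cell. Since $s_\nu(c^\circ)\ge0$, it follows that
\[
\gamma\big(r_\nu(c^\circ)-r_\nu(c)\big)\le s_\nu(c)+2\eta .
\]
By Lemma~\ref{lem:close},
\begin{equation}\label{eq:small}
\E_{c\sim\mu}\big[r_\nu(c^\circ)-r_\nu(c)\big]+\sum_C\mu(C)D_C\le\frac{3\eta+\gamma^2/4}{\gamma}=\gamma .
\end{equation}

We use this to show that the mass outside the new representatives is split into small pieces. Consider a $W'$-cell $C'$ inside a $W$-cell $C$, and let $c^\circ$ be its representative. Put
\[
m_{C'}=\mu\big(C'\setminus\{c^\circ\}\mid C\big).
\]
Draw $c\sim\mu(\cdot\mid C)$ and a uniform $t\in I_c$. Let $E$ be the event $c\in C'\setminus\{c^\circ\}$. Abbreviate $F=F_{\mu,C}(t)$, $G=F_{\nu,C}(t)$ and $v=\sqrt{r_\nu(c^\circ)}$.

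On $E$, the point $t$ comes after $I_{c^\circ}$, so $0\le G\le v$. Thus, on $E$,
\[
(v-F)^2\le2(v-G)^2+2(F-G)^2\le2(v^2-G^2)+2(F-G)^2 .
\]
Since $F$ is uniform on $[0,1]$, we have $\Pr[|v-F|\le u/2]\le u$ for all $u\ge0$. As $E$ has probability $m_{C'}$, this gives
\[
\E\big[(v-F)^2\one_E\big]\ge\int_0^{m_{C'}}(u/2)^2\,du=m_{C'}^3/12 .
\]
Now sum over $C'\subseteq C$, average over $C$, and use $\E[G^2\mid c]=r_\nu(c)$. By \eqref{eq:small},
\begin{equation}\label{eq:cubes}
\sum_C\mu(C)\sum_{C'\subseteq C}m_{C'}^3\le24\gamma<\frac1{64}.
\end{equation}

Suppose the representatives of the $W'$-cells have total $\mu$-mass at least $1/2$. Conditioning $\mu$ on them at most doubles $e_P(\mu)$, so $W'$ is good.

Otherwise the non-representatives have mass greater than $1/2$. Call $C'\subseteq C$ \emph{heavy} if $\mu(C'\mid C)>1/2$. Each $C$ contains at most one heavy cell. By Jensen's inequality and \eqref{eq:cubes}, the non-representatives in heavy cells have total mass at most $1/4$. The cells that are not heavy therefore have mass at least $1/4$, and
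\[
H_{W'}(\mu)-H_W(\mu)=\sum_C\sum_{C'\subseteq C}\mu(C')\ln\frac{\mu(C)}{\mu(C')}\ge\frac{\ln2}4 .
\]
With \eqref{eq:near}, this gives $\Phi(W')\ge\Phi(W)+(\ln2)/4-\gamma/3\ge\Phi(W)+1/6$.
\end{proof}

\subsection{The Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
First let $\cZ$ be finite, and fix an order on the constraints. Put $P=P(S)$. If $P$ is empty, the empty message suffices.

\textbf{Compression:} Start with $W=\emptyset$. While $W$ is not good, take $A_0$ from Lemma~\ref{lem:progress}. Send a block $T$ of exactly $n$ examples from $S$ with $A_0\subseteq P(T)$, and replace $W$ by $\mathrm{Ref}(W,P(T))$. We reach a good set within $R$ rounds. Otherwise we would have $\Phi(W)\ge R/6>h$ with $|W|\le Rn$.

Let $Q$ be the final set of representatives. Then $|Q|\le e^h$, and some distribution $\xi$ on $Q$ has $e_P(\xi)\le1/4$. Give every $c\in Q$ weight $w(c)=1$. Say that a constraint is \emph{violated} if the concepts that err on it carry at least half of the weight. While some $s\in S$ has a violated constraint in $P(s)$, send $s$, take the first violated constraint in $P(s)$, and halve the weights of the concepts that err on it.

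Each step multiplies the total weight by at most $3/4$, and lowers $\E_\xi\ln w$ by at most $(\ln2)/4$. After $t$ steps,
\[
-\frac{t\ln2}4\le\E_\xi\ln w\le\ln\sum_{c\in Q}w(c)\le h-t\ln\frac43 .
\]
Since $\ln(4/3)-(\ln2)/4>1/9$, there are at most $9h$ steps.

The bit string records the number of blocks. The total size is at most $Rn+9h+O(\log R)=O(d^4\log^3d)$.

\textbf{Reconstruction:} Compute the sets $W$ from the blocks, form $Q$, and repeat the weight updates using the remaining examples. Output the weighted majority vote. No constraint in $P$ is violated, so the vote agrees with $P$. On messages that cannot be read in this way, output the zero function.

\textbf{Infinite domains:} For each finite $Z\subseteq\cZ$, restrict $\cB$ and all the sets $P(s)$ to $Z$. Let $\rho_Z$ be the resulting reconstructor, with its outputs extended by zero outside $Z$. Take an ultrafilter on the finite subsets of $\cZ$ that contains $\{Z:z\in Z\}$ for every $z\in\cZ$. Let $\rho$ be the pointwise limit of $\rho_Z$ along it.

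A given $S$ has finitely many messages within the size bound. One of them therefore works for a family of sets $Z$ in the ultrafilter. For each $(z,y)\in P(S)$, the members of this family that contain $z$ still form a family in the ultrafilter. The reconstruction of that message under $\rho$ thus takes the value $y$ at $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Apply Theorem~\ref{thm:sets} with $\cE=\cX\times\cY$ and the following choices.
\begin{itemize}
\item For a binary class, take $\cB=\cC$ and $P(x,y)=\cU(x)\times\{y\}$.
\item For a multiclass class, take $\cB=\cC_\cY$ and
\[
P(x,y)=\big\{((z,y'),\one[y'=y]):z\in\cU(x),\ y'\in\cY\big\}.
\]
Given the reconstructed binary function $b$, predict at $z$ the unique $y'$ with $b(z,y')=1$. Use a default label if there is no unique such $y'$.
\item For a real-valued class, take $\cB=\cC_\le$ and
\[
P(x,y)=\big\{((z,t),\one[y\le t]):z\in\cU(x),\ t\in[0,1]\big\}.
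\]
Predict at $z$ the infimum of $\{t:b(z,t)=1\}\cup\{1\}$.
\end{itemize}
In each case, a concept that robustly agrees with $S$ gives a member of $\cB$ that agrees with $P(S)$. Any binary function that agrees with $P(S)$ gives a predictor that robustly agrees with $S$.
\end{proof}

\end{document}
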